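# A Two-Point Test for Quasi-Concave Moment Bounds, with Applications to Robust Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which nonconcave utility functions robust portfolio selection is tractable when only the mean and covariance of the returns are known. We consider *admissible* utilities: strictly increasing, subquadratic, without a supporting line from below, and twice continuously differentiable with positive slope, apart from finitely many singularities such as concave kinks. We prove that the worst-case expected utility is quasi-concave in the mean and standard deviation if and only if one explicit inequality holds wherever a parabola supports the utility at exactly two points. For semialgebraic admissible utilities, this test also decides the computational complexity. If it is passed, the robust problem over a polytope can be solved in time polynomial in the input size and the number of accuracy digits. If it is failed, the same task is NP-hard, already for long-only portfolios. Every smooth admissible utility with nonpositive Schwarzian derivative passes. The piecewise exponential value function with loss aversion passes exactly when its risk aversion for gains is at least its risk seeking for losses. Every S-shaped power value function of Kahneman and Tversky fails, which disproves a conjecture of Chen, He and Zhang.

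**Keywords:** Portfolio selection, robust optimization, S-shaped function, quasi-concavity, Schwarzian derivative.

## 1 Introduction

Investors often seek risk below a reference point and avoid it above. Prospect theory [7, 17] describes this behavior by an S-shaped value function, most commonly

$$
v(y)=\begin{cases} y^\alpha, & y\ge 0,\\ -\lambda(-y)^\beta, & y<0,\end{cases}\qquad 0<\alpha\le\beta<1,\quad \lambda\ge1. \tag{1.1}
$$

Maximizing the expectation of such a function is a nonconvex problem. It also requires a return distribution, which is rarely known. The robust approach uses only the mean vector $\mu$ and covariance matrix $\Gamma$ of the returns $\xi$. For a utility $u$ and a convex set $X$ of portfolios, it solves

$$
(RP)\qquad \max_{x\in X}\ \inf_{\xi\sim(\mu,\Gamma)}\mathsf E[u(x^{\mathrm T}\xi)].
$$

We measure returns from the reference point. By the projection property of Popescu [14] (see also [3, Lemma 2.4]), the inner infimum equals $U(\mu^{\mathrm T}x,\sigma(x))$, where

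$$
\sigma(x):=\sqrt{x^{\mathrm T}\Gamma x},\qquad U(t,\sigma):=\inf_{Y\sim(t,\sigma^2)}\mathsf E[u(Y)].
$$

When $U$ decreases in $\sigma$, problem $(RP)$ becomes a search along the mean-variance frontier:

$$
\max_t\ U(t,\sigma^*(t)),\qquad \sigma^*(t):=\min\{\sigma(x)\mid x\in X,\ \mu^{\mathrm T}x=t\}. \tag{1.2}
$$

Whether this search is easy depends on the shape of $U$. Popescu [14] gave a parametric quadratic programming method under the hypothesis that $U$ is quasi-concave, and verified the hypothesis for several classes of utilities. Chen, He and Zhang [3] studied (1.1). They showed that the problem with normal returns is NP-hard, and argued that its robust counterpart is easy. They obtained quasi-concavity of (1.2) under an additional condition on the frontier and the reference point [3, Proposition 4.4]. They conjectured it for every convex $X$, and expected the same for more general value functions.

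Moment ambiguity is known to remove some nonconvexities. Worst-case Value-at-Risk is convex in the portfolio [4]. Related closed forms hold for broad classes of risk measures [9, 11], and nonconvex probability distortions can often be replaced by convex ones [2, 13]. Worst-case distributions for distorted utilities are studied in [10]. To our knowledge, however, no necessary and sufficient condition was known for the quasi-concavity of $U$ or for the tractability of $(RP)$. This paper gives one condition that answers both questions, for the utilities specified below.

In Section 2 we prove that, for admissible $u$, the bound $U$ is quasi-concave exactly when $u$ passes a *two-point test*, which involves only $u'$ and $u''$ at the contact points of supporting parabolas. In Section 3 we apply the test. It holds whenever $(u')^{-1/2}$ is convex, and the exponent $1/2$ is best possible. This covers the logistic, normal and Cauchy distribution functions. We also classify the piecewise exponential value functions, and show that (1.1) fails for every choice of its parameters.

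In Section 4 we show that, for semialgebraic admissible $u$, the test separates polynomial solvability from NP-hardness when the accuracy is encoded in binary. The effect proposed in [3] therefore does occur: for $u(y)=y/\sqrt{1+y^2}$, the problem with normal returns is NP-hard and the robust problem is polynomial. For (1.1) with rational parameters, however, the robust problem is itself NP-hard. Section 5 gives a two-asset counterexample to the conjecture that can be checked by hand.

## 2 Quasi-Concavity of the Moment Bound

### 2.1 Supporting Parabolas

A polynomial $q$ of degree at most two *supports* $u$ if $q\le u$ on $\Re$ and the *contact set* $\{y\mid q(y)=u(y)\}$ is nonempty. We call $u$ *admissible* if it satisfies the following assumption.

**Assumption 2.1.**

a. *The function $u:\Re\to\Re$ is continuous and strictly increasing, and $u(y)/y^2\to0$ as $|y|\to\infty$.*

b. *Outside a finite set $N$, the function $u$ is $C^2$ with $u'>0$. No contact set meets $N$.*

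c. *No affine function supports $u$.*

A contact set cannot contain a concave kink or a point with infinite left derivative, so such points may belong to $N$. Jumps and convex kinks are not covered in general. Condition (c) follows from (b) if $u(y)/y\to0$ as $y\to+\infty$, since a supporting line would have positive slope. In particular, (1.1) is admissible, and so is every bounded $C^2$ function with $u'>0$.

Let $u$ be admissible. Every supporting polynomial is then a parabola with $\kappa:=-q''>0$. At each contact point, $u'=q'$ and $\kappa+u''\ge0$. For two contact points $l<h$, we write

$$
A:=u'(l),\qquad B:=u'(h),\qquad \Delta:=h-l.
$$

Since $q$ is quadratic,

$$
A-B=\kappa\Delta>0,\qquad u(h)-u(l)=\frac{A+B}{2}\,\Delta. \tag{2.1}
$$

The next lemma is a consequence of classical moment duality. Its proof is in Appendix A.

**Lemma 2.2.** *Let $u$ be admissible.*

(a) *$U$ is continuous on $\Re\times[0,\infty)$ and nonincreasing in $\sigma$, with $U(t,0)=u(t)$.*

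(b) *For each $(t,\sigma)$ with $\sigma>0$, there are a supporting parabola $q$ and a random variable $Y\sim(t,\sigma^2)$ with values in its contact set. The function $U$ is $C^1$ on $\{\sigma>0\}$, and*

$$
U(t,\sigma)=q(t)-\tfrac12\kappa\sigma^2,\qquad U_t=q'(t)>0,\qquad U_\sigma=-\kappa\sigma .
$$

(c) *For $\inf u<c<\sup u$, we have $\{U\ge c\}=\{(t,\sigma)\mid t\ge\phi_c(\sigma)\}$. Here $\phi_c$ is finite and continuous on $[0,\infty)$, and $C^1$ with positive derivative on $(0,\infty)$. Also, $\phi_c(\sigma)$ is continuous in $c$.*

All other upper level sets are empty or the whole half-plane. Hence $U$ is quasi-concave if and only if every $\phi_c$ is convex.

### 2.2 The Two-Point Test

**Definition 2.3.** An admissible $u$ *passes the two-point test* if every supporting parabola with exactly two contact points $l<h$ satisfies

$$
u'(h)\sqrt{\frac{\kappa}{\kappa+u''(l)}}+u'(l)\sqrt{\frac{\kappa}{\kappa+u''(h)}}\ \ge\ u'(l)+u'(h),\qquad \kappa=\frac{u'(l)-u'(h)}{h-l}. \tag{T}
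$$

The left side is read as $+\infty$ if a denominator vanishes.

For concave $u$, both square roots are at least one, so (T) holds. In general, the test states how much risk aversion at one contact point compensates for risk seeking at the other.

**Theorem 2.4.** *For an admissible $u$, the following are equivalent.*

(a) *$u$ passes the two-point test.*

(b) *$U$ is quasi-concave on $\Re\times[0,\infty)$.*

(c) *For every $\mu$, every $\Gamma\succ0$ and every closed convex $X$, the function $U(t,\sigma^*(t))$ is quasi-concave on the interval of attainable means.*

*If these statements hold, every local maximizer of $(RP)$ over a convex set is global. If they fail, then (c) fails already for long-only portfolios of two assets.*

The proof rests on the behavior of $U$ along a tangent to a level curve. Let $q$ be a supporting parabola, and let $(t,\sigma)$, with $\sigma>0$, be the mean and standard deviation of a distribution on its contact set. Put $c=U(t,\sigma)=q(t)-\kappa\sigma^2/2$ and $S=q'(t)$. The tangent line is

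$$
(t_\epsilon,\sigma_\epsilon):=(t+\epsilon\kappa\sigma,\ \sigma+\epsilon S).
$$

Every $Y_\epsilon\sim(t_\epsilon,\sigma_\epsilon^2)$ satisfies

$$
\mathsf E[q(Y_\epsilon)]=c-\tfrac12\kappa(\kappa^2\sigma^2+S^2)\,\epsilon^2. \tag{2.2}
$$

Suppose that the distribution has two atoms $l<h$, and let $\omega(y):=(y-l)(y-h)$. Then $\mathsf E[\omega(Y_\epsilon)]=\omega(t_\epsilon)+\sigma_\epsilon^2$ vanishes at $\epsilon=0$. Since $\kappa(2t-l-h)+2S=A+B$, we get

$$
\mathsf E[\omega(Y_\epsilon)]=\sigma(A+B)\,\epsilon+O(\epsilon^2). \tag{2.3}
$$

**Lemma 2.5.** *Let the contact set of $q$ be exactly $\{l,h\}$, and let the distribution have masses $p_l,p_h>0$. Put $\rho_i:=\kappa/(\kappa+u''(i))\in(0,\infty]$ for $i\in\{l,h\}$. Then*

$$
U(t_\epsilon,\sigma_\epsilon)=c+\tfrac12\kappa\Lambda\epsilon^2+o(\epsilon^2),\qquad
\Lambda:=\frac{p_lp_h(A+B)^2}{p_l\rho_l+p_h\rho_h}-(p_lA^2+p_hB^2).
$$

*Proof.* We have $S=p_lA+p_hB$ and $\kappa\sigma=\sqrt{p_lp_h}\,(A-B)$. Hence $\kappa^2\sigma^2+S^2=p_lA^2+p_hB^2$. Let $g:=u-q\ge0$. At each contact point $i$ we have $g=g'=0$ and $g''=\kappa/\rho_i$. By (2.2), it remains to prove

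$$
\inf_{Y_\epsilon\sim(t_\epsilon,\sigma_\epsilon^2)}\mathsf E[g(Y_\epsilon)]=\frac{\kappa}{2}\cdot\frac{p_lp_h(A+B)^2}{p_l\rho_l+p_h\rho_h}\,\epsilon^2+o(\epsilon^2). \tag{2.4}
$$

For the upper bound, we use the two-point parametrization of [3, Theorem 4.3]. Let $s=\sqrt{p_h/p_l}$ and $s_\epsilon=s+\zeta\epsilon$, with $\zeta\in\Re$. Put mass $1/(1+s_\epsilon^2)$ at $t_\epsilon-\sigma_\epsilon s_\epsilon$ and the remaining mass at $t_\epsilon+\sigma_\epsilon/s_\epsilon$. This distribution has the required moments. Its atoms start at $l$ and $h$ with velocities

$$
\dot l=\kappa\sigma-Ss-\sigma\zeta,\qquad \dot h=\kappa\sigma+S/s-\sigma\zeta/s^2 .
$$

As $\zeta$ varies, $(\dot l,\dot h)$ runs through the line

$$
p_h\dot h-p_l\dot l=(p_h-p_l)\kappa\sigma+2\sqrt{p_lp_h}\,S=\sqrt{p_lp_h}\,(A+B).
$$

Moreover,

$$
\mathsf E[g(Y_\epsilon)]=\tfrac12\kappa\left(p_l\dot l^2/\rho_l+p_h\dot h^2/\rho_h\right)\epsilon^2+o(\epsilon^2).
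$$

Minimizing the leading coefficient over the line gives "$\le$" in (2.4).

If some $\rho_i$ is infinite, the lower bound follows from $g\ge0$. Otherwise, fix $\nu\in\Re$ and $\eta>0$. Let $\chi$ be the affine function with

$$
\chi(i)=\frac{\nu^2\Delta^2\rho_i}{2\kappa}+\eta,\qquad i\in\{l,h\}.
$$

We claim that for all small $|\epsilon|$,

$$
g(y)\ge\epsilon\nu\,\omega(y)-\epsilon^2\chi(y)\qquad\text{for all }y\in\Re. \tag{2.5}
$$

Given $\eta'>0$, on a small neighborhood of the contact point $i$ we have

$$
g(y)\ge\tfrac12(\kappa/\rho_i-\eta')(y-i)^2,\qquad |\omega(y)|\le(\Delta+\eta')|y-i|,\qquad \chi(y)\ge\chi(i)-\eta'.
$$

For small enough $\eta'$, completing the square proves (2.5) there for every $\epsilon$. Outside the two neighborhoods, $g$ is at least a positive multiple of $1+y^2$, because it has no other zeros and $g(y)/y^2\to\kappa/2$. So (2.5) holds there for small $|\epsilon|$.

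Taking expectations in (2.5) and using (2.3), we obtain

$$
\mathsf E[g(Y_\epsilon)]\ge\Big[\nu\sigma(A+B)-\frac{\nu^2\Delta^2}{2\kappa}(p_l\rho_l+p_h\rho_h)-\eta\Big]\epsilon^2+O(|\epsilon|^3),
$$

uniformly in $Y_\epsilon$. Choose the maximizing $\nu$, use $\sigma^2=p_lp_h\Delta^2$, and let $\eta\downarrow0$. This gives "$\ge$" in (2.4). □

*Proof of Theorem 2.4.* For finite $\rho_l,\rho_h$ and $s=\sqrt{p_h/p_l}$, we have the identity

$$
\frac{(p_lA^2+p_hB^2)(p_l\rho_l+p_h\rho_h)}{p_lp_h}
=\big(B\sqrt{\rho_l}+A\sqrt{\rho_h}\big)^2+\big(A\sqrt{\rho_l}/s-B\sqrt{\rho_h}\,s\big)^2 .
$$

The last square vanishes for some $s>0$. Therefore (T) holds if and only if $\Lambda\le0$ for all masses $p_l,p_h$. If some $\rho_i$ is infinite, both statements hold.

(b)⇒(a). If (T) fails, choose masses with $\Lambda>0$. By Lemma 2.5, $U(t_{\pm\epsilon},\sigma_{\pm\epsilon})>U(t,\sigma)$ for small $\epsilon>0$. Thus $U$ is not quasi-concave.

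(a)⇒(b). Suppose that some $\phi=\phi_c$ is not convex. Then $\phi$ exceeds its chord $L$ somewhere in an interval $[\sigma_1,\sigma_2]\subset(0,\infty)$. For small $\delta>0$, the function

$$
\phi(z)-L(z)+\delta(z-\sigma_1)(z-\sigma_2)
$$

attains its maximum over this interval at an interior point $\sigma$. Consequently,

$$
\phi(z)\le\phi(\sigma)+\phi'(\sigma)(z-\sigma)-\delta(z-\sigma)^2\qquad\text{on }[\sigma_1,\sigma_2].
$$

Put $t=\phi(\sigma)$, and take $q$ and $Y$ from Lemma 2.2(b). Since $\phi'(\sigma)=\kappa\sigma/S$, we get $t_\epsilon\ge\phi(\sigma_\epsilon)+\delta S^2\epsilon^2$. As $U_t$ is positive and continuous, there is $\delta'>0$ such that

$$
U(t_\epsilon,\sigma_\epsilon)\ge c+\delta'\epsilon^2\qquad\text{for all small }\epsilon\text{ of either sign}. \tag{2.6}
$$

If $q$ has exactly two contact points, (2.6) contradicts Lemma 2.5, because $\Lambda\le0$.

Otherwise $q$ has at least three contact points. Let $\mathcal M$ be the convex hull of the points $(y,y^2)$ with $y$ in the contact set, and let $m_\epsilon=(t_\epsilon,\,t_\epsilon^2+\sigma_\epsilon^2)$. If the support of $Y$ has at least three points, then $m_0$ is interior to $\mathcal M$. If the support is $\{l,h\}$, then $m_0$ lies in the relative interior of one side of a triangle contained in $\mathcal M$. The line through this side has equation $\mathsf E[\omega]=0$, and by (2.3) the curve $m_\epsilon$ crosses it transversally.

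In both cases, $m_\epsilon\in\mathcal M$ for all small $\epsilon$ of at least one sign. For these $\epsilon$, some $Y_\epsilon\sim(t_\epsilon,\sigma_\epsilon^2)$ takes its values in the contact set. Then (2.2) gives $U(t_\epsilon,\sigma_\epsilon)<c$, which again contradicts (2.6).

(b)⇒(c). The function $\sigma^*$ is convex, and $\phi_c$ is convex and increasing. So $\{t\mid t\ge\phi_c(\sigma^*(t))\}$ is an interval.

(c)⇒(b). If (b) fails, it fails on a segment with endpoints $(t_1,\sigma_1)$ and $(t_2,\sigma_2)$. By continuity we may take $\sigma_1,\sigma_2>0$. Monotonicity in $\sigma$ gives $t_1\ne t_2$. Consider long-only portfolios of two assets with these means and standard deviations. As their correlation increases to one, $\sigma^*(t)$ tends to the linear interpolation of $\sigma_1$ and $\sigma_2$. Hence (c) fails for some correlation below one.

Finally, assume (b), and let $x$ have objective value $c$. The function $z\mapsto\mu^{\mathrm T}z-\phi_c(\sigma(z))$ is concave and vanishes at $x$. If $x'$ is better than $x$, this function is positive at $x'$, and hence on the whole segment $(x,x']$. So $x$ is not a local maximizer. □

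**Remark 2.6.** An infimum of quasi-concave functions is quasi-concave. If $u$ passes the test, the robust objective therefore remains quasi-concave in $x$ when $(\mu,\Gamma)$ is only known to lie in a given set.

## 3 Application to S-Shaped Value Functions

### 3.1 Value Functions that Pass the Test

Let $R:=-u''/u'$ denote absolute risk aversion. For $u\in C^3$ with $u'>0$, convexity of $(u')^{-1/2}$ is equivalent to nonpositivity of the Schwarzian derivative $u'''/u'-\frac32(u''/u')^2$. This condition is familiar from one-dimensional dynamics [16].

**Theorem 3.1.** *Let $u$ be admissible with $N=\emptyset$. If $(u')^{-1/2}$ is convex, then $u$ passes the two-point test.*

*Proof.* Let $l<h$ be contact points of a supporting parabola. Put $\psi=(u')^{-1/2}$ and $\gamma=\Delta\psi'(h)/\psi(h)=\Delta R(h)/2$. We first show that

$$
\gamma\ge\frac{A-B}{A+B}. \tag{3.1}
$$

This is clear if $\gamma\ge1$. If $\gamma<1$, convexity gives $\psi(h-\tau\Delta)\ge\psi(h)(1-\gamma\tau)>0$ for $\tau\in[0,1]$. By (2.1),

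$$
\frac{A+B}{2}=\int_0^1u'(h-\tau\Delta)\,d\tau\le\int_0^1\frac{B\,d\tau}{(1-\gamma\tau)^2}=\frac{B}{1-\gamma},
$$

which is (3.1). Thus $-u''(h)=2B\gamma/\Delta\ge2B\kappa/(A+B)$, and

$$
\frac{\kappa+u''(h)}{\kappa}\le\frac{A-B}{A+B}\le\frac{A^2}{(A+B)^2}.
$$

So the second term of (T) alone is at least $A+B$. □

The theorem covers the distribution function of every positive $C^1$ log-concave density, such as the logistic and normal ones. It also covers Student distribution functions with at least one degree of freedom, and hence $\arctan y$ and $y/\sqrt{1+y^2}$. When $u$ is a distribution function, $(RP)$ maximizes the worst-case probability of beating an independent random benchmark with that distribution.

A second sufficient condition allows a kink at the reference point. It settles the piecewise exponential family considered in [8].

**Theorem 3.2.**

(a) *Let $u$ be admissible and convex on $(-\infty,0]$. Suppose that, for some $a\ge0$, we have $R\ge a$ on $(0,\infty)\setminus N$ and $R\ge-a$ on $(-\infty,0]\setminus N$. Then $u$ passes the test.*

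(b) *For $a,b>0$ and $\lambda>1$, the value function*

$$
u(y)=\begin{cases}(1-e^{-ay})/a, & y\ge0,\\ -\lambda(1-e^{by})/b, & y<0\end{cases}
$$

*passes the test if and only if $a\ge b$.*

*Proof.* (a) Since $A>B$, convexity on $(-\infty,0]$ forces $h>0$. Hence

$$
Bu''(l)+Au''(h)=-AB\,(R(l)+R(h))\le0.
$$

Apply Jensen's inequality to the decreasing convex function $z\mapsto(1+z)^{-1/2}$, at the points $u''(l)/\kappa$ and $u''(h)/\kappa$, with weights $B/(A+B)$ and $A/(A+B)$. The result is (T).

(b) The function is admissible with $N=\{0\}$, and part (a) applies when $a\ge b$.

Let $a<b$, and take $\kappa>a$. The function $G(y)=u(y)+\kappa y^2/2-\theta y$ is strictly convex on each half-line. For $\theta=1$, its minimum over $y\le0$ is negative and its minimum over $y\ge0$ is zero. For $\theta=\lambda$ the reverse holds. So for some $\theta\in(1,\lambda)$ the two minima agree, and they are attained at unique points $l<0<h$. This gives a supporting parabola with exactly two contact points.

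The equations $G'(l)=G'(h)=0$ give $|l|,h\le\lambda/\kappa$. Hence $A\to\lambda$ and $B\to1$ as $\kappa\to\infty$. The left side of (T) minus its right side is

$$
B\big[(1+bA/\kappa)^{-1/2}-1\big]+A\big[(1-aB/\kappa)^{-1/2}-1\big]=\frac{AB(a-b)}{2\kappa}+O(\kappa^{-2}),
$$

which is negative for large $\kappa$. □

### 3.2 Value Functions that Fail the Test

**Theorem 3.3.** *Every value function (1.1) fails the two-point test. Hence the conjecture of [3] is false for every choice of $(\alpha,\beta,\lambda)$ in (1.1), already with two assets.*

*Proof.* Let $u=v$, and let $q$ be a supporting parabola. The function $g=u-q$ is strictly convex on $(-\infty,0)$, so it has at most one zero there. On $(0,\infty)$, $g''$ is strictly increasing. Two contact points there would give $g'$ three zeros and $g''$ two, which is impossible. So the parabola of Lemma 2.2(b) always has exactly two contact points, $l=-a<0<b=h$. By (2.1) and direct differentiation,

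$$
\frac{bB}{\alpha}+\frac{aA}{\beta}=\frac{(a+b)(A+B)}{2},\qquad u''(l)=\frac{(1-\beta)A}{a},\qquad u''(h)=-\frac{(1-\alpha)B}{b}. \tag{3.2}
$$

Suppose first that $\alpha=\beta$. Take any such parabola, and put $D=(2-\alpha)(a+b)/2$. Substituting $A=B+\kappa(a+b)$ in (3.2) gives

$$
(1-\alpha)A=\kappa(D-a),\qquad (1-\alpha)B=\kappa(b-D).
$$

Thus $a<D<b$, $\rho_l=a/D$ and $\rho_h=b/D$. The left side of (T) minus its right side, multiplied by $(1-\alpha)/\kappa$, equals

$$
\frac{(b-D)\sqrt a+(D-a)\sqrt b}{\sqrt D}-(b-a)=\frac{(\sqrt b-\sqrt a)(\sqrt D-\sqrt a)(\sqrt D-\sqrt b)}{\sqrt D}<0 .
$$

Now suppose that $\alpha<\beta$. Take the parabola belonging to $(0,\sigma)$, so that $ab=\sigma^2$, and put $\tau=a/b$. The inequality $A>B$ reads

$$
\tau^{1-\beta+(\beta-\alpha)/2}<(\lambda\beta/\alpha)\,\sigma^{\beta-\alpha}.
$$

Hence $\tau\to0$ as $\sigma\downarrow0$. The first equation of (3.2) is $B(2/\alpha-1-\tau)=A(1+\tau-2\tau/\beta)$, so $A/B\to(2-\alpha)/\alpha$. It follows that

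$$
\frac{u''(l)}{\kappa}=\frac{(1-\beta)A(1+\tau)}{\tau(A-B)}\to\infty,\qquad
\frac{u''(h)}{\kappa}=-\frac{(1-\alpha)B(1+\tau)}{A-B}\to-\frac\alpha2 .
$$

The ratio of the left side of (T) to its right side tends to $\sqrt{1-\alpha/2}<1$.

The last assertion now follows from Theorem 2.4. □

The tails of $u$ can also force failure. Part (b) below shows that the exponent in Theorem 3.1 is sharp.

**Proposition 3.4.**

(a) *Every admissible $u$ that is bounded below and unbounded above fails the test.*

(b) *For every $\gamma>1/2$, there is a smooth bounded admissible $u$ that fails the test although $(u')^{-\gamma}$ is convex.*

*Proof.* By Cantelli's inequality, for fixed $\theta>0$,

$$
\liminf_{\sigma\to\infty}\ \inf_{Y\sim(\theta\sigma,\sigma^2)}\mathrm{Prob}\{Y>\sqrt\sigma\}\ge\frac{\theta^2}{1+\theta^2}. \tag{3.3}
$$

(a) By (3.3), $U(\theta\sigma,\sigma)\to\infty$ for every $\theta>0$. Thus $\phi_c(\sigma)/\sigma\to0$. A strictly increasing convex function cannot have this property.

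(b) Choose $k\in(1,2)$ with $k\gamma\ge1$. Let $u$ be the distribution function with density proportional to $(e^{-y}+\sqrt{1+y^2})^{-k}$. Then $(u')^{-\gamma}$ is convex. For some constant $C$, we have $u(y)\le Ce^y$ for $y\le0$, and $1-u(y)\ge y^{1-k}/C$ for $y\ge1$.

Let $\phi=\phi_{1/2}$. By (3.3), $\limsup_{\sigma\to\infty}\phi(\sigma)/\sigma\le1$. If $\phi$ were convex, then $\phi(\sigma)\le\phi(0)+\sigma$, and so $U(\phi(0)+\sigma,\sigma)\ge1/2$ for all $\sigma$.

For large $\sigma$, consider the two-point distribution with these moments and lower atom $-\log\sigma$. Its upper atom is at most $3\sigma$ and has mass $\frac12+O(\sigma^{-1}\log\sigma)$. Its expected utility is at most

$$
\frac12+O\Big(\frac{\log\sigma}{\sigma}\Big)-\frac{(3\sigma)^{1-k}}{2C}.
$$

Since $k<2$, this is less than $1/2$ for large $\sigma$, a contradiction. □

## 4 The Complexity of Robust Portfolio Selection

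In this section $u$ is fixed and *semialgebraic*: its graph is a finite Boolean combination of polynomial inequalities with rational coefficients. This includes (1.1) with rational parameters.

An instance of $(RP)$ consists of a nonempty rational polytope $X$ given by inequalities, rational $\mu$ and $\Gamma\succeq0$, and a rational $\varepsilon>0$, all written in binary. The task is to find $x\in X$ whose value is within $\varepsilon$ of the optimum. We write $e$ for the all-ones vector.

**Theorem 4.1.** *Let $u$ be admissible and semialgebraic.*

(a) *If $u$ passes the two-point test, then $(RP)$ can be solved in polynomial time.*

(b) *If $u$ fails the test, then $(RP)$ is NP-hard, even when $\Gamma\succ0$ and $X=\{x\ge0\mid e^{\mathrm T}x=1\}$. Moreover, for every $n$ there is such an instance with $6n+3$ assets in which an upper level set of the objective has at least $2^n$ connected components.*

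The proof is in Appendix B. The reduction follows the idea of Pardalos and Vavasis [12] that one concave square can force many variables to be binary. Here a short concave arc of some $\phi_c$ supplies the square.

**Corollary 4.2.**

(a) *For every value function (1.1) with rational parameters, long-only robust portfolio selection is NP-hard.*

(b) *For $u(y)=y/\sqrt{1+y^2}$, problem $(RP)$ is solvable in polynomial time, whereas the same task with $\xi\sim N(\mu,\Gamma)$ is NP-hard.*

*Proof.* The statements about $(RP)$ follow from Theorems 3.1, 3.3 and 4.1.

For normal returns we adapt [3, Theorem 4.1]. Let $G(w)=\mathsf E[u(-1+\sqrt w\,Z)]$ with $Z$ standard normal. Then $G'(w)=\frac12\mathsf E[u''(-1+\sqrt w\,Z)]$. Since $u''$ is bounded and continuous with $u''(-1)>0$, there are rationals $c_0,w_0>0$ with $G'\ge c_0$ on $[0,w_0]$.

Let $L$ be the Laplacian of a graph with $n$ nodes and $m\ge1$ edges, and put $\delta=w_0/(4m)$. Take

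$$
X=\{(y,\,1-e^{\mathrm T}y)\mid y\in[-1,1]^n\},\qquad \mu=-e,\qquad \Gamma=\mathrm{diag}(\delta L,0).
$$

The objective is $G(\delta y^{\mathrm T}Ly)$, and the maximum of $y^{\mathrm T}Ly$ is four times the maximum cut. For a $c_0\delta$-optimal $y$, the maximum cut therefore equals $\lceil y^{\mathrm T}Ly/4\rceil$. □

**Remark 4.3.** Theorem 4.1(b) concerns high accuracy, and does not rule out the sampling of the frontier suggested in [3]. Minimizing the variance subject to $\mu^{\mathrm T}x\ge t$, for $t$ on a grid of mesh $\delta$, yields a portfolio that would reach the optimal value if its return were raised by $\delta$. The cost is proportional to $1/\delta$. Unless P = NP, a polynomial dependence on the number of accuracy digits is possible exactly when the test is passed.

## 5 A Numerical Example

Take (1.1) with $\alpha=\beta=1/2$ and $\lambda=11/2$, and let $q(y)=-3+9y/4-y^2/4$. For $z\ge0$,

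$$
4(v-q)(z^2)=(z-2)^2(z^2+4z+3),\qquad 4(v-q)(-z^2)=(z-1)^2(z^2+2z+12).
$$

So $q$ supports $v$ exactly at $-1$ and $4$. The left side of (T) is $23/(2\sqrt{15})\approx2.969$, and the right side is $3$.

Now consider two uncorrelated assets with means $4$ and $27000$, and standard deviations $1$ and $22000$. From $q\le v$ and the homogeneity of $v$,

$$
U(4,1)\ge1.75,\qquad U(27000,22000)=100\,U(2.7,2.2)\ge4.25.
$$

The portfolio $(0.99,\,0.01)$ has mean below $274$ and variance above $48400$. The distribution with mass $0.252$ at $-100$ and mass $0.748$ at $400$ has mean $274$, variance $47124$ and expected utility $1.1$. By the monotonicity of $U$, the robust value of this portfolio is at most $1.1$. It is therefore worse than each of the two assets alone.

## A Proof of Lemma 2.2

Write $U(t,\sigma)=\inf_{Z\sim(0,1)}\mathsf E[u(t+\sigma Z)]$. For each $\delta>0$ there is $C_\delta$ with $|u(y)|\le C_\delta+\delta y^2$. Hence the contribution of the event $\{|Z|>K\}$ tends to zero as $K\to\infty$, uniformly in $Z$ and in bounded $(t,\sigma)$. Uniform continuity of $u$ on compact sets now shows that $U$ is finite and continuous.

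The function

$$
F(t,w):=\inf\{\mathsf E[u(Y)]\mid \mathsf E[Y]=t,\ \mathsf E[Y^2]=w\}
$$

is convex on $\{w\ge t^2\}$, as one sees by mixing distributions. Also $F(y,y^2)=u(y)$. Fix $\sigma>0$. Each subgradient of $F$ at the interior point $(t,t^2+\sigma^2)$ gives a polynomial $q\le u$ of degree at most two with $U(t,\sigma)=q(t)-\kappa\sigma^2/2$, where $\kappa=-q''$. Assumption 2.1(a) gives $\kappa\ge0$.

A minimizing sequence of distributions is tight. Let $Y$ have the distribution of a weak limit point. By uniform integrability, $\mathsf E[Y]=t$ and $\mathsf E[u(Y)]=U(t,\sigma)$. By Fatou's lemma, $\mathrm{Var}(Y)\le\sigma^2$. Thus

$$
U(t,\sigma)=\mathsf E[u(Y)]\ge\mathsf E[q(Y)]=q(t)-\tfrac12\kappa\,\mathrm{Var}(Y)\ge U(t,\sigma).
$$

So $Y$ takes its values in the contact set of $q$. Assumption 2.1(c) gives $\kappa>0$, and therefore $\mathrm{Var}(Y)=\sigma^2$.

The support of $Y$ has at least two points. At these points $q=u$ and $q'=u'$, which determines $q$. Since $Y$ was chosen independently of $q$, the subgradient is unique. The convex function $F$ is thus differentiable, and hence $C^1$, in the interior of its domain. The chain rule gives $U_\sigma=-\kappa\sigma$ and $U_t=q'(t)=\mathsf E[u'(Y)]>0$. This proves (a) and (b).

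Since $\inf u\le U(t,\sigma)\le u(t)$, we have $U(t,\sigma)\to\inf u$ as $t\to-\infty$. Next fix $y_0$ and $\delta>0$. By subquadratic growth, for all large $t$ we have $u(y)\ge u(y_0)-\delta(y-t)^2$ on $\Re$. Hence $U(t,\sigma)\ge u(y_0)-\delta\sigma^2$ for large $t$, and so $U(t,\sigma)\to\sup u$ as $t\to\infty$. Part (c) follows from continuity, strict monotonicity in $t$, and the implicit function theorem. □

## B Proof of Theorem 4.1

We use three standard facts on semialgebraic sets [1].

- They are closed under first-order definitions.
- A semialgebraic function of one variable is analytic off a finite set.
- A positive semialgebraic function of $T$ exceeds some fixed power $T^{-d}$ for all large $T$.

For $\sigma>0$, $U(t,\sigma)$ is the maximum of $q(t)+q''\sigma^2/2$ over quadratics $q\le u$. So $U$ is semialgebraic. In particular, the condition

$$
U\big(t+\tau,(\sqrt w-\tau)_+\big)\ge c \tag{B.1}
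$$

is a fixed Boolean combination of polynomial inequalities in $(t,w,\tau,c)$. It can be decided in polynomial time for rational arguments.

### Part (a)

The modulus of continuity of $U$ on boxes is semialgebraic. Hence there is an integer $d$ such that, for all large $T$, moving each argument by at most $T^{-d}$ within $[-T,T]\times[0,T]$ changes $U$ by at most $1/T$. Choose such an integer $T\ge2/\varepsilon$, of polynomial bit length, with $|\mu^{\mathrm T}x|\le T-1$ and $\sigma(x)\le T-1$ on $X$. Put $\delta=T^{-d}$.

We give a procedure that, for rational $c$, either finds $x\in X$ with value at least $c-\varepsilon/2$, or certifies that the optimum is less than $c$. Since the optimum is $O(T^2)$ in absolute value, bisection on $c$ then completes the proof.

If $c\le U(-T,T)$, any $x\in X$ will do. If $c>U(T,0)$, the optimum is less than $c$. Otherwise define

$$
G(x):=\min\big\{\tau\ \big|\ \mu^{\mathrm T}x+\tau\ge\phi_c\big((\sigma(x)-\tau)_+\big)\big\}.
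$$

By Theorem 2.4, $\phi_c$ is convex and increasing, so $G$ is convex. It is Lipschitz with constant $\|\mu\|+\|\Gamma\|^{1/2}$, and $|G(x)|\le2\max\{T,|\mu^{\mathrm T}x|,\sigma(x)\}$. Thus $G$ can be evaluated to any accuracy in polynomial time, by bisection with (B.1).

A convex function with such an evaluation routine and Lipschitz bound can be minimized over a rational polytope to accuracy $\delta$, in time polynomial in the data and $\log(1/\delta)$. This is the ellipsoid method [5, Section 4.3], applied in the affine hull of the polytope. Let $x\in X$ be its output, and decide by (B.1) whether $G(x)\le\delta$. If so, the value of $x$ is at least $c-1/T$. If not, then $G>0$ on $X$, and the optimum is less than $c$. □

### Part (b)

**Step 1: a concave arc.** By Theorem 2.4 and continuity in $c$, some $\phi=\phi_c$ with rational $c$ is not convex. On $(0,\infty)$ it is $C^1$ and piecewise analytic. So there is a rational $\sigma_0>0$ near which $\phi$ is analytic, with $\phi''(\sigma_0)<0$. The numbers $\phi(\sigma_0)$, $\phi'(\sigma_0)$ and $\phi''(\sigma_0)$ are fixed algebraic numbers, so they can be approximated in polynomial time. All implied constants below depend only on $u$.

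**Step 2: a polytope encoding Subset Sum.** Let $a_1,\dots,a_n$ be positive integers with sum $W$, and let $a_0\in[0,W]$ be an integer. It is NP-complete to decide whether $\sum_{k=1}^na_ky_k=a_0$ has a solution $y\in\{0,1\}^n$.

For variables $z_0,\dots,z_n$ and $y_1,\dots,y_n$ in $[0,1]$, put

$$
v_k:=2z_{k-1}-z_k,\qquad w_k:=2-2z_{k-1}-z_k .
$$

Let $P$ be the polytope defined by the further constraints

$$
v_k\ge2^{-n}y_k,\quad w_k\ge2^{-n}(1-y_k)\quad(k=1,\dots,n),\qquad z_n=\tfrac12,\qquad \sum_{k=1}^na_ky_k=a_0 .
$$

It is nonempty: take all $z_k=1/2$ and all $y_k=a_0/W$. Define the affine function

$$
f:=z_0-\sum_{k=1}^n4^{-k}z_k-4^{-n-1}.
$$

This comes from the expansion of the square in iterated tent maps, used for example in [18]. Since $v_kw_k=4z_{k-1}(1-z_{k-1})-z_k-z_k(1-z_k)$, telescoping gives, on $P$,

$$
f-z_0^2=\sum_{k=1}^n4^{-k}v_kw_k\ \ge\ 16^{-n}\sum_{k=1}^ny_k(1-y_k). \tag{B.2}
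$$

Suppose that $y$ is a binary solution. Starting from $z_n=1/2$, set $z_{k-1}=z_k/2$ if $y_k=0$, and $z_{k-1}=1-z_k/2$ if $y_k=1$. Then $z_k\in[2^{k-n-1},1-2^{k-n-1}]$. We have $v_k=0$ in the first case and $w_k=0$ in the second. In each case the other quantity equals $2-2z_k\ge2^{-n}$. We obtain a point of $P$ with $f-z_0^2=0$.

Conversely, put $\gamma:=16^{-n}/(2W)$, and suppose that $f-z_0^2<\gamma$ at a point of $P$. By (B.2), each $y_k$ is at distance less than $1/W$ from $\{0,1\}$. Rounding changes $\sum_k a_ky_k$ by less than one, so the rounded vector is a binary solution.

**Step 3: a long-only market.** The description of $P$ has $m=6n+2$ inequalities, including the bounds on the variables. On $P$, every slack lies in $[0,2]$. Let $x_1,\dots,x_m$ be the slacks divided by $2m$, and let $x_{m+1}=1-\sum_{i\le m}x_i$. This identifies $P$ with $\{x\in X\mid Cx=0\}$, where $X$ is the unit simplex and $C$ is a rational matrix of polynomial size. On $X$, the functions $z_0$, $y_k$ and $f$ become linear forms with coefficients $O(n)$.

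By Hoffman's error bound [6], in the quantitative form of [15, Theorem 10.5], we can compute an integer $H$ of polynomial bit length such that every $x\in X$ is within $\ell_1$-distance $H\|Cx\|_2$ of $P$.

Let $\eta=\gamma/K$, where $K$ is a large integer depending only on $u$. Choose rationals $k_0,k_1,k_2$ within $\eta^3$ of $\phi(\sigma_0)$, $\phi'(\sigma_0)$ and $-\phi''(\sigma_0)/2$, respectively. Put $\varrho=k_2\eta^2\gamma>0$ and $M=H(\sigma_0+1)/\eta^3$. Define $\mu$, $b$ and $\Gamma\succ0$ by

$$
\mu^{\mathrm T}x=k_0+k_1\eta z_0-k_2\eta^2f+\varrho/2,\qquad b^{\mathrm T}x=\sigma_0+\eta z_0\qquad(x\in X),
$$

$$
\Gamma=bb^{\mathrm T}+M^2C^{\mathrm T}C+\eta^6I .
$$

These data have polynomial size. The entries of $\mu$ are $\phi(\sigma_0)+O(n\eta)$ and those of $b$ are $\sigma_0+O(n\eta)$, where $n\eta\le1/K$. Taylor's theorem gives

$$
\mu^{\mathrm T}x-\phi(b^{\mathrm T}x)=\varrho/2-k_2\eta^2(f-z_0^2)+O(\eta^3)\qquad\text{for }x\in P. \tag{B.3}
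$$

Since $\varrho=k_2K\eta^3$, we can take $K$ so large that the total $O(\eta^3)$ error in each estimate below is at most $\varrho/4$. We also take it so large that $\mu^{\mathrm T}x<\phi(\sigma_0+1)$ on $X$.

**Step 4: correctness.** Suppose that a binary solution exists, and take the corresponding $x\in P$. Then $b^{\mathrm T}x\le\sigma(x)\le b^{\mathrm T}x+\eta^3$. By (B.3), $\mu^{\mathrm T}x-\phi(\sigma(x))\ge\varrho/4$. Since $U_t$ is bounded away from zero near $(\phi(\sigma_0),\sigma_0)$, the optimum is at least $c+c_1\varrho$ for a rational constant $c_1>0$.

Conversely, let $x\in X$ have value at least $c$. Then $\phi(\sigma(x))\le\mu^{\mathrm T}x<\phi(\sigma_0+1)$, so

$$
M\|Cx\|_2\le\sigma(x)<\sigma_0+1.
$$

Hence there is $x'\in P$ with $\|x-x'\|_1\le\eta^3$. Using $\sigma(x)\ge b^{\mathrm T}x$ and (B.3) at $x'$, we get

$$
0\le\mu^{\mathrm T}x-\phi(b^{\mathrm T}x)\le\tfrac34\varrho-k_2\eta^2\,(f-z_0^2)(x').
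$$

Thus $(f-z_0^2)(x')<\gamma$, and a binary solution exists by Step 2.

With $\varepsilon=c_1\varrho$, an $\varepsilon$-optimal portfolio therefore has value at least $c$ if and only if the Subset Sum instance is solvable. This comparison is decided by (B.1), which proves NP-hardness.

Finally, repeat the construction without the equation $\sum_k a_ky_k=a_0$, and with $W=4$. Every $y\in\{0,1\}^n$ now occurs in a portfolio of value greater than $c$. For any portfolio $x$ of value at least $c$, the nearby point $x'$ has $y_k(1-y_k)<1/8$ for all $k$, by (B.2). Since $y_k(x)-y_k(x')=O(n\eta^3)$, we have $y_k(x)\ne1/2$ for all $k$. The upper level set at $c$ thus has at least $2^n$ connected components. □
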